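# The Sigmoid Contrastive Loss Collapses at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The sigmoid loss of SigLIP is a widely used replacement for the InfoNCE loss. Lee, Chang and Sohn found its optimal embeddings when the dimension $d$ is at least the number $N$ of training pairs. In that regime all pairs collapse to a single antipodal pair when the temperature parameter is small, and a large temperature parameter removes the collapse. We show that no fixed temperature removes it on large datasets. First, for every dimension, temperature and bias, each global minimizer of the sigmoid loss contains a *bounded* number of distinct embedding pairs, independently of $N$ and of the batch size. The embeddings coincide exactly, at finite $N$. Second, each local minimizer, and more generally each second-order stationary point, contains only polylogarithmically many distinct pairs. Gradient flow therefore converges to a collapsed embedding from almost every initialization. The cause is a property of the kernel of the loss: its complex singularities prevent it from being conditionally positive definite along any nondegenerate holomorphic curve.

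## 1 Introduction

Contrastive learning trains encoders so that two views of one object receive similar embeddings, while views of different objects receive dissimilar ones. CLIP (Radford et al., 2021) does this with the InfoNCE loss. For a shared encoder, the optimal embeddings of that loss form a simplex when $d\ge N-1$, and they spread uniformly over the sphere in the limit of many samples (Wang and Isola, 2020; Lu and Steinerberger, 2022).

SigLIP (Zhai et al., 2023) uses the cheaper sigmoid loss, which raises the question of whether the two losses learn the same geometry. Lee et al. (2024) answered it for $d\ge N$. With the bias equal to the temperature parameter $t$, the optimum moves from a fully collapsed antipodal structure to the simplex as $t$ grows. Their experiments with $d=N/2$ led them to remark that a smaller dimension breaks uniformity, but their analysis does not reach $d<N$.

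Datasets are much larger than the dimension and much larger than a batch. One might expect the embeddings to fill the sphere as the dataset grows, because the loss makes every two samples repel. We prove that the opposite happens.

**Our Contributions.** As in Lee et al. (2024), we treat the embeddings of the two modalities as free unit vectors. We assume no alignment or symmetry.

- We prove that the kernel of the sigmoid loss is not conditionally positive definite on any nondegenerate holomorphic curve (Theorem 1).
- We prove that every global minimizer has at most $K$ distinct embedding pairs, where $K$ depends on neither the dataset size nor the batch size (Theorem 2). The antipodal structure is the case of a single pair.
- We prove that every second-order stationary point has at most $K(\log N)^{c}$ distinct pairs (Theorem 3). The same then holds for almost every limit of gradient flow (Corollary 3).

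## 2 Related Works

**Geometry of the Sigmoid Loss.** Lee et al. (2025) extend the analysis of Lee et al. (2024) to wider classes of losses. Cho et al. (2023) and Koromilas et al. (2024) compare mini-batch contrastive losses with their full-batch or asymptotic versions. For $N\gg d$, Bangachev et al. (2025) characterize the configurations on which the sigmoid loss tends to zero as a trainable $t$ tends to infinity. We study the complementary case in which $t$ is fixed or bounded.

**Discreteness of Energy Minimizers.** Minimizing *measures* are discrete for mildly repulsive kernels (Carrillo et al., 2017; Vlasiuk, 2020), a class that excludes ours. For analytic kernels on the sphere that are not positive definite up to a constant, Bilyk et al. (2021) prove that minimizing measures have support with empty interior, and finite support on the circle. Álvarez-López et al. (2026) prove atomicity results for attention energies with a perceptron term.

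The closest work is Park (2026). It bounds the support of minimizing measures for certain rational powers of polynomials, and treats logarithmic kernels when the measure is confined to a semialgebraic curve. Two ideas used there also appear here. One is to pass from an infinite set to an analytic curve. The other is to contradict positivity by continuing towards a singularity, in the spirit of Calabi (1953). Our curves need not be algebraic, and our kernel couples two encoders. We also treat exact $N$-point configurations, where mass cannot be moved continuously. Discreteness of a limiting measure would not force any two of the $N$ points to coincide.

**Tools.** We use the iterated rounding of Beck and Fiala (1981). Our count of near-critical points by polynomial approximation follows the idea of Yomdin (1983).

## 3 Problem Setup

### 3.1 Backgrounds

Fix $d\ge2$ and let $X=\mathbb S^{d-1}\times\mathbb S^{d-1}\subset\mathbb R^{2d}$. An embedding $(U,V)$ is a list of pairs $p_i=(u_i,v_i)\in X$, $i\in[N]$. For a temperature parameter $t>0$ and a bias $b\in\mathbb R$, put
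$$l_{\rm p}(s)=\log(1+e^{-ts+b}),\qquad l_{\rm n}(s)=\log(1+e^{ts-b}).$$
The sigmoid loss, averaged over all batches of size $B$ with $2\le B\le N$, is
$$\mathcal L(U,V)=\frac1N\sum_i l_{\rm p}(u_i^\top v_i)+\frac{B-1}{N(N-1)}\sum_{i\ne j}l_{\rm n}(u_i^\top v_j).\tag{1}$$
The case $B=N$ is the loss of Lee et al. (2024).

**Definition 1.** We write $\#(U,V)$ for the number of distinct points among $p_1,\dots,p_N$. An embedding is *stable* if the Riemannian gradient of $\mathcal L$ on $X^N$ vanishes there and the Riemannian Hessian is positive semidefinite.

Every local minimizer is stable.

Throughout, $(t,b)$ lies in a fixed compact rectangle $\Theta\subset(0,\infty)\times\mathbb R$, which may be a single point. Constants depend only on $d$ and $\Theta$ unless stated otherwise, and $C$ may change from line to line. The symbols $\nabla$ and $\nabla^2$ denote the Riemannian gradient and Hessian.

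### 3.2 Skeleton of This Paper

Section 4 shows that optimality makes a certain quadratic form nonnegative, and that this form can only be nonnegative on small sets. It follows that the counting measure of a global minimizer, which has mass $N$, is within bounded distance of a measure with boundedly many atoms. Section 5 turns this approximate collapse into exact collapse. Appendix A states the classical results we use, and Appendix B contains the deferred proofs.

## 4 Positivity of the Sigmoid Kernel

### 4.1 The Loss as an Interaction Energy

For $p=(u,v)$ and $q=(u',v')$, define
$$G(p,q)=l_{\rm n}(u^\top v')+l_{\rm n}(v^\top u'),\qquad w(p)=\tfrac{N-1}{B-1}\,l_{\rm p}(u^\top v)-l_{\rm n}(u^\top v).$$
For signed measures we write $\nu(f)=\int f\,d\nu$, $\;G\nu=\int G(\cdot,q)\,d\nu(q)$ and $G(\nu,\nu')=\nu(G\nu')$. We call $\nu$ *balanced* if $\nu(1)=0$. With $\mu=\sum_i\delta_{p_i}$,
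$$E:=\tfrac{N(N-1)}{B-1}\,\mathcal L=\tfrac12G(\mu,\mu)+\mu(w).$$
Let $P=G\mu+w$ and $A_i=\nabla^2P(p_i)$. For tangent vectors $\xi=(\xi_1,\dots,\xi_N)$, let $D\xi$ be the functional $f\mapsto\sum_i\xi_i^\top\nabla f(p_i)$. Differentiation gives
$$(\nabla E)_i=\nabla P(p_i),\qquad(\nabla^2E\,\xi)_i=\nabla(GD\xi)(p_i)+A_i\xi_i.\tag{2}$$

We measure perturbations against analytic test functions. Let $T_\alpha$, $\alpha\in\mathbb N^{2d}$, be the tensor Chebyshev polynomials. For $\rho>1$, let $\Omega_\rho\subset\mathbb C^{2d}$ be the product of the open ellipses with foci $\pm1$ and semi-axis sum $\rho$. Both $l_{\rm p}$ and $l_{\rm n}$ are holomorphic in the strip $|\operatorname{Im}s|<\pi/t$. Fix $\rho$ so close to $1$ that $u^\top v'$ lies in this strip for all $(u,v),(u',v')\in\Omega_{\rho^3}$ and all $(t,b)\in\Theta$.

Put $\Omega=\Omega_\rho$, and define the real Hilbert space
$$H=\Big\{f=\sum_\alpha c_\alpha T_\alpha:\ \|f\|^2=\sum_\alpha\rho^{2|\alpha|}c_\alpha^2<\infty\Big\}.$$
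Measures on $X$ and the functionals $D\xi$ belong to the dual $H^*$, whose norm is also written $\|\cdot\|$. Standard Chebyshev estimates give three facts.

- Each $f\in H$ is holomorphic on $\Omega$. On a compact subset of $\Omega$, each derivative of $f$ is bounded by a multiple of $\|f\|$.
- Truncating $f$ at degree $m$ changes it by at most $C\rho^{-m/2}\|f\|$ in $C^2([-1,1]^{2d})$.
- The coefficients of $G$ are $O(\rho^{-2|\alpha|-2|\beta|})$. Hence $G:H^*\to H$ is bounded and continuous in $(t,b)$, and $\|G\mu\|,\|P\|\le CN$.

For a probability measure $\pi$ on $X$ and a constant $c_0>0$, define a quadratic form on $H^*$ by
$$Q_\pi(\omega)=G(\omega,\omega)-c_0\int|\nabla G\omega|^2\,d\pi .$$
These forms are uniformly bounded. The next lemma fixes $c_0$.

**Lemma 1.** *There are constants $c_0,C_0>0$ such that the following hold with $\pi=\mu/N$.*

*(a) Suppose $(U,V)$ is a global minimizer. For every balanced $\nu$ with $|\nu|\le\mu$, there is $\nu'\in H^*$ with $\|\nu-\nu'\|\le C_0$ and $Q_\pi(\nu')\ge0$.*

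*(b) Suppose $(U,V)$ is stable. Then $Q_\pi(D\xi)\ge-2a(\xi)$ for all $\xi$, where $a(\xi)=\sum_i\xi_i^\top|A_i|\xi_i$ and $|A_i|=(A_i^2)^{1/2}$.*

*Proof.* See Appendix B.1. ∎

### 4.2 The Kernel Is Indefinite on Curves

Write $\langle x,y\rangle=x^\top\bar y$ and $\varphi(s)=\log|1+e^{ts-b}|\in[-\infty,\infty)$. For $z=(u,v)$ and $z'=(u',v')$ in $\mathbb C^d\times\mathbb C^d$, set
$$\kappa(z,z')=\varphi(\langle u,v'\rangle)+\varphi(\langle v,u'\rangle).$$
This kernel is symmetric, and it equals $\operatorname{Re}G(z,\overline{z'})$ on $\Omega\times\Omega$. We call $\kappa$ *conditionally positive* on $Y$ if it is finite on $Y\times Y$ and $\sum a_ia_j\kappa(z_i,z_j)\ge0$ for all $z_i\in Y$ and all real $a_i$ with sum zero. A *disc* is a holomorphic map from the open unit disc $\mathbb D$, or the image of such a map.

**Theorem 1.** *If $\kappa$ is conditionally positive on a disc $\gamma=(u,v):\mathbb D\to\mathbb C^d\times\mathbb C^d$, then $\langle u(\lambda),v(\lambda')\rangle$ is independent of $\lambda$ or independent of $\lambda'$.*

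*Proof.* See Appendix B.2. ∎

The gradient term in $Q_\pi$ eliminates the exceptional discs. For a disc $\gamma$ in $\Omega$, let $W_\gamma\subset H^*$ be the real span of the real and imaginary parts of the functionals $f\mapsto f(\gamma(\lambda))-f(\gamma(0))$.

**Corollary 1.** *Let $\gamma=(u,v)$ be a disc in $\Omega$ with $u^\top u\equiv v^\top v\equiv1$. If $Q_\pi\ge0$ on $W_\gamma$ for some $\pi$, then $\gamma$ is constant.*

*Proof.* Take $z_j\in\gamma(\mathbb D)$ and real $a_j$ with sum zero. Let $\omega,\omega'\in W_\gamma$ be the real and imaginary parts of $f\mapsto\sum a_jf(z_j)$. Then
$$\sum a_ia_j\kappa(z_i,z_j)=G(\omega,\omega)+G(\omega',\omega')\ge c_0\int\big(|\nabla G\omega|^2+|\nabla G\omega'|^2\big)\,d\pi .$$
So Theorem 1 applies, and on the disc $\kappa$ has the form $g(z)+g(z')$. The left side therefore vanishes, and $\nabla G\omega=\nabla G\omega'=0$ on $\operatorname{supp}\pi$.

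Fix $(x,y)\in\operatorname{supp}\pi$ and put $s(\lambda)=y^\top u(\lambda)$. We have shown that the $y$-gradient of $G((x,y),\gamma(\lambda))$, namely
$$l_{\rm n}'(s(\lambda))\,\big(u(\lambda)-s(\lambda)y\big),$$
is independent of $\lambda$. Its bilinear square is $l_{\rm n}'(s)^2(1-s^2)$, a nonconstant holomorphic function of $s$. Hence $s(\lambda)$ is constant. Since $l_{\rm n}'$ has no zeros, $u$ is constant. The same argument applies to $v$. ∎

### 4.3 Positivity Forces Few Atoms

Let $\mathcal M_k$ be the set of nonnegative measures supported on at most $k$ points of $X$. Distances between measures are taken in $H^*$.

**Proposition 1.** *There is an integer $k\ge1$ with the following property. Let $\mu$ be any finitely supported nonnegative measure on $X$, and let $\pi$ be any probability measure on $X$. Suppose that every balanced $\nu$ with $|\nu|\le\mu$ is within distance $C_0$ of some $\nu'$ with $Q_\pi(\nu')\ge-\|\nu'\|^2/k$. Then $\operatorname{dist}(\mu,\mathcal M_k)\le k$.*

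*Proof.* See Appendix B.3. ∎

The bound does not involve the mass of $\mu$. We fix this $k$ from now on.

**Corollary 2.** *(a) Every global minimizer satisfies $\operatorname{dist}(\mu,\mathcal M_k)\le k$.*

*(b) For every $\pi$, every set $J$ of $k+1$ points of $X$ carries a balanced $\nu$ with $\|\nu\|=1$ and $Q_\pi(\nu)<-1/k$.*

*Proof.* Part (a) combines Lemma 1(a) with Proposition 1. If (b) failed, Proposition 1 would apply to every positive multiple of the counting measure of $J$. That measure would then be an $H^*$-limit of elements of $\mathcal M_k$. These have bounded mass, so a subsequence converges weakly to an element of $\mathcal M_k$. The two limits agree on polynomials, which contradicts $|J|=k+1$. ∎

## 5 Embedding Learned by the Sigmoid Loss

### 5.1 Theoretical Results

**Theorem 2 (Collapse of global minimizers).** *There is $K=K(d,\Theta)$ such that, for all $N\ge B\ge2$ and all $(t,b)\in\Theta$, every global minimizer of (1) satisfies*
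$$\#(U,V)\le K .$$

**Theorem 3 (Collapse of stable embeddings).** *There are $K=K(d,\Theta)$ and $c=c(d)$ such that, for all $N\ge B\ge2$ and all $(t,b)\in\Theta$, every stable embedding satisfies*
$$\#(U,V)\le K(\log N)^{c}.$$

Both theorems cover a temperature and bias that are trained within $\Theta$, since a joint minimizer also minimizes over $(U,V)$ at its own $(t,b)$.

**Corollary 3.** *For almost every initialization in $X^N$, the Riemannian gradient flow of (1) converges to an embedding with $\#(U,V)\le K(\log N)^c$. At the limit, any rule that retrieves the index $i$ from the query $u_i$ succeeds on at most a fraction $K(\log N)^c/N$ of the training set.*

*Proof.* The loss is analytic on a compact analytic manifold, so each trajectory converges to a critical point (Łojasiewicz, 1984). For a diffeomorphism, the initial points that converge to a fixed point with an expanding eigenvalue form a null set (J. D. Lee et al., 2019). Applied to the time-one map, this shows that almost every limit is stable, and Theorem 3 applies. Equal queries receive equal answers, which gives the second claim. ∎

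Collapse can already occur for small $N$.

**Example 1.** Let $B=2$, $b=0$ and $t\le2/3$, and let $2d$ divide $N$. The global minimizers are exactly the embeddings with $U=V$ that put $N/(2d)$ samples on each vertex of a cross-polytope.

To see this, put $\beta=\log\cosh(t/2)\le t^2/8$. Concavity of $y\mapsto\log\cosh\sqrt y$ gives $l_{\rm p}(-s)=l_{\rm n}(s)\ge\log2+ts/2+\beta s^2$ on $[-1,1]$, with equality only at $0,\pm1$. Let $s_{ij}=u_i^\top v_j$, and let $\bar s$ be the mean of the $s_{ii}$. Then
$$\sum_{i,j}s_{ij}\ge-\tfrac14\Big|\sum_i(u_i-v_i)\Big|^2\ge-\tfrac{N^2}{2}(1-\bar s),\qquad\sum_{i,j}s_{ij}^2\ge\frac{N^2\bar s^2}{d}.$$
The first bound is from Lee et al. (2024). The second holds because $(s_{ij})$ has rank at most $d$. Hence
$$\tfrac{N-1}{N}(\mathcal L-2\log2)\ge-\tfrac t4(1+\bar s)+\beta\big(1-\tfrac2N+\tfrac1d\big)\bar s^2 .$$
The right side is strictly decreasing for $\bar s\le1$. Equality at $\bar s=1$ holds exactly for a centered tight frame with inner products in $\{0,\pm1\}$, which is the stated configuration.

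**Remark 1.** The constant $K$ comes from a compactness argument and is not explicit. It must grow with $t$. Take $B=2$, $b=3t/4$ and $t\le d$. Independent uniform vectors $u_i=v_i$ have expected loss at most $e^{-t/4}+e^{-3t/4+t^2/(2d)}\le2e^{-t/4}$. On the other hand $l_{\rm p}+l_{\rm n}\ge1$, so the coinciding pairs alone give $\mathcal L\ge1/\#(U,V)-1/N$. Thus global minimizers have $\#(U,V)\ge e^{t/4}/3$ once $N\ge e^{t/4}$. Our results do not assert that any particular dataset in use is larger than $K$.

### 5.2 From Approximate to Exact Collapse

Fix a stable embedding. By (2), $\nabla P=0$ on $\operatorname{supp}\mu$. The idea is that many critical points must be connected by a path along which $P$ is almost flat. Samples slide along such a path almost freely, and this conflicts with Corollary 2(b).

We express sliding through test functions. Let $\mathcal F$ be the set of $f\in H$ with $\|f\|\le1$ such that
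$$(\xi^\top\nabla f(p))^2\le|\nabla^2P(p)\,\xi|\quad\text{for all }p\in\operatorname{supp}\mu\text{ and all unit tangent vectors }\xi\text{ at }p .$$

**Lemma 2.** *There are constants $\varepsilon>0$ and $L$ such that every stable embedding admits a map $f=(f_1,\dots,f_L)\in\mathcal F^L$ with the following property. For every set $J$ of $k+1$ points of $X$ and every $y\in\mathbb R^L$, some $p\in J$ satisfies*
$$|f(p)-y|\ge\varepsilon\operatorname{dist}(p,J\setminus\{p\})^k .$$

*Proof.* See Appendix B.4. ∎

Let $\tilde P,\tilde f_1,\dots,\tilde f_L$ be smooth functions, which will approximate $P,f_1,\dots,f_L$. Call $x\in X$ *$\eta$-flat* if
$$|\nabla\tilde P(x)|\le\eta\qquad\text{and}\qquad(\xi^\top\nabla\tilde f_l(x))^2\le|\nabla^2\tilde P(x)\,\xi|+\eta$$
for all $l$ and all unit tangent $\xi$. If the approximation errors and their first two derivatives are at most $\eta\le1$ at a point of $\operatorname{supp}\mu$, then that point is $C\eta$-flat.

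A continuous path $\sigma:[0,1]\to X$ has *complexity at most $n$* if $[0,1]$ splits into $n$ intervals, inside each of which $\sigma$ is $C^1$ and all coordinates of $\sigma$ and $\nabla\tilde P\circ\sigma$ are monotone.

**Lemma 3.** *Along a path of $\eta$-flat points with complexity at most $n$, each $\tilde f_l$ changes by at most $6dn\sqrt\eta$.*

*Proof.* Put $g=\nabla\tilde P\circ\sigma$. Monotonicity gives $\int|\sigma'|\le4dn$ and $\int|g'|\le4dn\eta$. The vector $\nabla^2\tilde P\,\sigma'$ is the tangential part of $g'$, so
$$|(\tilde f_l\circ\sigma)'|^2\le|\sigma'|\,(|g'|+\eta|\sigma'|).$$
By Cauchy–Schwarz, the change is at most $(4dn)^{1/2}(8dn\eta)^{1/2}$. ∎

**Lemma 4.** *There are constants $r_0>0$ and $K_0$ with the following property. Suppose a stable embedding satisfies $\|G(\mu-\mu_0)\|\le\Gamma$ for some $\mu_0\in\mathcal M_k$ and $\Gamma\ge1$. Then every ball of radius $r_0/\Gamma$ contains at most $K_0$ points of $\operatorname{supp}\mu$.*

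*Proof.* See Appendix B.5. ∎

**Proof of Theorem 2.** A global minimizer is stable. By Corollary 2(a), Lemma 4 applies with a constant $\Gamma$. The space $X$ is covered by a constant number of balls of radius $r_0/\Gamma$, and each contains at most $K_0$ distinct pairs. ∎

**Proof of Theorem 3.** We may assume that $N$ is large. Apply Lemma 4 with $\mu_0=0$ and $\Gamma=CN$. If $S$ is a maximal $(r_0/\Gamma)$-separated subset of $\operatorname{supp}\mu$, then $\#(U,V)\le K_0|S|$. It remains to bound $|S|$.

Take $f$ from Lemma 2. Truncate the Chebyshev series of $P$ and of each $f_l$ at a degree $m=O(\log N)$ for which all errors in $C^2$ are at most $N^{-2k-2}$. For these polynomials, let $\Sigma$ be the set of $\eta$-flat points with $\eta=CN^{-2k-2}$. Then $S\subset\Sigma$.

By Fact 3(b) of Appendix A, $\Sigma$ splits into at most $n=Cm^{c(d)}$ pieces. Any two points of one piece are joined in $\Sigma$ by a path of complexity at most $n$.

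Suppose $|S|>kn$. Then one piece contains a set $J\subset S$ of $k+1$ points. By Lemma 3, $f$ varies on $J$ by at most $CnN^{-k-1}$. By Lemma 2, it varies by at least $\varepsilon(r_0/CN)^k$. These bounds are incompatible for large $N$, so $|S|\le kn$. ∎

## 6 Conclusion

The antipodal structure of Lee et al. (2024) is the simplest case of a collapse that occurs at every temperature. At a global minimum of the sigmoid loss, the number of distinguishable samples is bounded in terms of the dimension, temperature and bias alone. At a local minimum it grows at most polylogarithmically with the dataset. We have not determined the true size of $K$, nor whether the logarithmic factor in Theorem 3 is necessary.

## Appendix A. Classical Tools

The first two facts are from local analytic geometry (Grauert and Remmert, 1984; Chirka, 1989). Let $\mathcal O_o$ be the Noetherian ring of holomorphic germs at $o\in\mathbb C^n$, with maximal ideal $\mathfrak m$.

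**Fact 1 (Nullstellensatz and curve selection).** For an ideal $I\subset\mathcal O_o$, either $I$ contains a power of $\mathfrak m$, or there is a nonconstant disc $\gamma$ with $\gamma(0)=o$ such that $f\circ\gamma$ vanishes near $0$ for every $f\in I$.

**Fact 2 (finite maps).** If $f_1,\dots,f_m\in\mathfrak m$ generate an ideal containing a power of $\mathfrak m$, then all fibers of $(f_1,\dots,f_m)$ are finite in some neighborhood of $o$.

The third fact concerns $\mathbb R_{\rm an}$, the real field with restricted analytic functions. This structure is o-minimal (Denef and van den Dries, 1988).

**Fact 3 (cells and paths).** Let $\Sigma\subset X$ and $\tilde P$ be definable in $\mathbb R_{\rm an}$, and let $o\in X$. For some $n$, the set $\Sigma$ splits into at most $n$ pieces with the following property. Any two points of a piece are joined in $\Sigma$ by a path of complexity at most $n$, along which $|x-o|$ is monotone. Moreover:

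(a) The number $n$ is bounded when $(\Sigma,\tilde P,o)$ ranges over a definable family.

(b) Suppose $\Sigma$ and $\tilde P$ are given by first-order formulas with $M\ge2$ polynomials of degree at most $m$, in a number of variables depending only on $d$. Then $n\le(Mm)^{c(d)}$.

This is a form of cell decomposition. Decompose the bounded set $\{(|x-o|^2,x):x\in\Sigma\}$ into cells. Map each cell onto an open cube or a point, by rescaling each free coordinate affinely between its two bounding functions. Pull back straight segments to obtain the paths. Their first coordinate is affine in the parameter, and they form a definable family. The monotonicity and uniform finiteness theorems then give (a) (van den Dries, 1998).

For (b), each path and its break points are defined from its cell by formulas with boundedly many variables. Cylindrical decomposition and quantifier elimination have polynomial size when the number of variables is fixed (Basu et al., 2006).

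## Appendix B. Proofs

### B.1 Proof of Lemma 1

By (2), there is $\Lambda=CN$ that bounds the operator norms of $\nabla^2E$ and of every $A_i$, at every point of $X^N$. Set $c_0=N/(2\Lambda)$.

**(a)** First suppose $\nu$ has integer weights. Then $\mu\pm\nu$ are $N$-point configurations supported in $\operatorname{supp}\mu$, and
$$E(\mu+\nu)+E(\mu-\nu)-2E(\mu)=G(\nu,\nu).$$
A geodesic gradient step of size $1/\Lambda$ shows that $|\nabla E|^2\le2\Lambda(E-\min E)$ everywhere. Since $\nabla P=0$ on $\operatorname{supp}\mu$, this gives
$$\int|\nabla G\nu|^2\,d(\mu\pm\nu)\le2\Lambda\big(E(\mu\pm\nu)-E(\mu)\big).$$
Adding the two inequalities yields $N\int|\nabla G\nu|^2d\pi\le\Lambda\,G(\nu,\nu)$. Hence $Q_\pi(\nu)\ge0$.

Now we round a general $\nu$. List the orthonormal basis $\rho^{-|\alpha|}T_\alpha$ by increasing degree as $e_1=1,e_2,\dots$. While exactly $j\ge2$ weights are non-integers, move these weights in a nonzero direction that preserves $\nu(e_1),\dots,\nu(e_{j-1})$, until one of them becomes an integer. The case $j=1$ cannot occur, because the total mass stays zero.

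The result $\nu'$ is integral and balanced. Each weight stays between its original floor and ceiling, so $|\nu'|\le\mu$. The value $\nu(e_l)$ changes only after at most $l$ non-integer weights remain. Therefore $|(\nu-\nu')(e_l)|\le l\sup_X|e_l|$, and
$$\|\nu-\nu'\|^2\le\sum_l l^2\sup_X|e_l|^2=:C_0^2 .$$
The series converges because $\sup_X|e_l|$ decays exponentially in the degree, while $l$ grows polynomially.

**(b)** Since $0\preceq\nabla^2E\preceq\Lambda$,
$$|\nabla^2E\,\xi|^2\le\Lambda\,\xi^\top\nabla^2E\,\xi\le\Lambda\big(G(D\xi,D\xi)+a(\xi)\big).$$
Also $\sum_i|A_i\xi_i|^2\le\Lambda a(\xi)$. By (2),
$$N\int|\nabla GD\xi|^2d\pi\le2|\nabla^2E\,\xi|^2+2\sum_i|A_i\xi_i|^2\le2\Lambda\big(G(D\xi,D\xi)+2a(\xi)\big).$$
This is the claim. ∎

### B.2 Proof of Theorem 1

Constants in this proof may depend on $\gamma$. Suppose that $s(\lambda,\lambda')=\langle u(\lambda),v(\lambda')\rangle$ depends on both variables. We enlarge the disc to a maximal set on which $\kappa$ is conditionally positive, and then contradict the maximum principle.

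**Step 1: normalization.** The values of $\lambda$ for which $s(\lambda,\cdot)$ or $s(\cdot,\lambda)$ is constant form a discrete set. Pass to a small disc that avoids them, and rescale. We may then assume that $\gamma$ is holomorphic near $\overline{\mathbb D}$ and that no such $\lambda$ lies in $\overline{\mathbb D}$.

Choose a representation $s=\langle u,v\rangle$ by holomorphic maps into $\mathbb C^r$ with $r$ minimal. This does not change $\kappa$ on the disc. Both $u(\mathbb D)$ and $v(\mathbb D)$ span $\mathbb C^r$, since otherwise we could project onto the smaller span. From now on we work in $\mathbb C^r\times\mathbb C^r$.

**Step 2: a plurisubharmonic barrier.** For $x\in\mathbb C^r$, put
$$h_x(\lambda)=\langle x,v(\lambda)\rangle,\qquad[x]=\max_{\overline{\mathbb D}}|h_x-h_x(0)| .$$
Then $[x]$ is a complex seminorm, and $[x]+|h_x(0)|$ is a norm.

There is $c>0$ such that $h_x(\mathbb D)$ contains the open disc of radius $c[x]$ about $h_x(0)$. Otherwise some sequence of antiholomorphic functions $(h_x-h_x(0))/[x]$ would omit values tending to $0$. These functions lie on the unit sphere of a finite-dimensional space. A subsequence would converge to a nonconstant function vanishing at $0$, contrary to Hurwitz's theorem.

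Fix three distinct zeros $s_1,s_2,s_3$ of $1+e^{ts-b}$, and define
$$\psi_1(x)=2\log[x]-\sum_{j=1}^3\log|h_x(0)-s_j| .$$
This function is continuous and plurisubharmonic on the open set where all four logarithms are finite. Let
$$\mathcal C_1=\{x:\ |h_x(0)-s_j|\ge c[x]>0\text{ for }j=1,2,3\}.$$
If $h_x$ is nonconstant and omits $s_1,s_2,s_3$ on $\mathbb D$, then $x\in\mathcal C_1$.

On $\mathcal C_1$ we have $1+|x|\le C(1+|h_x(0)|)$. The smallest of the three distances $|h_x(0)-s_j|$ is at least $c[x]$, and the other two are at least $(1+|h_x(0)|)/C$. Hence
$$e^{\psi_1(x)}\le\frac{C\,[x]}{(1+|x|)^2}\qquad\text{on }\mathcal C_1.\tag{3}$$

Define $\psi_2$ and $\mathcal C_2$ in the same way from $\langle y,u(\lambda)\rangle$, and put $\psi(x,y)=\psi_1(x)+\psi_2(y)$. Finiteness of $\kappa$ on the disc and Step 1 give $\gamma(\overline{\mathbb D})\subset\mathcal C_1\times\mathcal C_2$. Choose $\theta$ with $\psi\ge\theta+1$ on $\gamma(\overline{\mathbb D})$, and let
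$$\mathcal K=\{z\in\mathcal C_1\times\mathcal C_2:\ \psi(z)\ge\theta\}.$$
By (3), both $\psi_1$ and $\psi_2$ are bounded above on $\mathcal K$, hence also below. By (3) again, $\mathcal K$ is bounded and both seminorms are bounded away from zero on it. Thus $\mathcal K$ is compact.

**Step 3: a maximal set.** Call $Y$ *admissible* if it is a union of nonconstant discs, $\gamma(\mathbb D)\subset Y\subset\{\psi>\theta\}$, and $\kappa$ is conditionally positive on $Y$. By Zorn's lemma there is a maximal admissible $Y$. Finiteness of $\kappa$ on $Y\times\gamma(\mathbb D)$ gives $Y\subset\mathcal K$, so $\overline Y\subset\mathcal K$.

We claim that $\kappa$ is finite on $\overline Y\times\overline Y$. Note that $\kappa$ is continuous with values in $[-\infty,\infty)$. For $z\in\overline Y$, conditional positivity gives in the limit
$$2\kappa(z,\gamma(\lambda))\le\kappa(z,z)+\kappa(\gamma(\lambda),\gamma(\lambda)).$$
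Both seminorms of $z$ are positive, so the left side is finite for all but countably many $\lambda$. Hence $\kappa(z,z)$ is finite.

Next, $(\kappa(y,y)+\kappa(y',y')-2\kappa(y,y'))^{1/2}$ is a pseudometric on $Y$. A sequence in $Y$ that converges to $z$ is Cauchy for it, by continuity of $\kappa$ at $(z,z)$. So the pseudometric stays bounded along any two convergent sequences, and the claim follows.

**Step 4: every point of $\overline Y$ with $\psi>\theta$ lies on a nonconstant disc in $Y$.** Choose a bounded open $O\supset\overline Y$ such that $\kappa$ is finite on $\overline O\times\overline O$. There $\kappa$ is pluriharmonic in each variable. Let $\mathcal P$ be the Hilbert space of real square-integrable pluriharmonic functions on $O$, and let $e_z\in\mathcal P$ represent evaluation at $z$. Then
$$\kappa(z,z')=\iint\kappa(x,y)\,e_z(x)\,e_{z'}(y)\,dx\,dy,$$
which is a bounded bilinear form in $(e_z,e_{z'})$.

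Let $\mathcal I=\{h\in\mathcal P:h|_Y=0\}$, and let $Y'\supset\overline Y$ be its common zero set in $O$. For $z\in Y'$, the vector $e_z$ lies in the closed span of $\{e_y:y\in Y\}$. The sum of the coefficients of a combination of such vectors is its inner product with $1$, so it is continuous. By approximation, $\kappa$ is conditionally positive on $Y'$.

Fix $z\in\overline Y$ and a ball about $z$ in $O$. On this ball write each $h\in\mathcal I$ as $\operatorname{Re}f_h$, with $f_h$ holomorphic and $f_h(z)=0$. Finitely many of the $f_h$ generate the same ideal of $\mathcal O_z$ as all of them. Every neighborhood of $z$ contains a nonconstant disc in $Y$. On such a disc $\operatorname{Re}f_h=0$, so every $f_h$ is constant. By Fact 2, the ideal contains no power of $\mathfrak m$.

By Fact 1 and the identity theorem, all $f_h$ vanish on some small nonconstant disc centered at $z$. This disc lies in $Y'$. If $\psi(z)>\theta$, we shrink it into $\{\psi>\theta\}$. Its union with $Y$ is then admissible, so it lies in $Y$ by maximality.

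**Step 5: the maximum principle.** Choose $\tau>0$ with $\tau|z|^2<1$ on $\mathcal K$. Let $z_0$ maximize $\psi+\tau|z|^2$ over $\overline Y$. The maximum is at least $\theta+1$, so $\psi(z_0)>\theta$. Step 4 gives a nonconstant disc $\sigma$ in $Y$ with $\sigma(0)=z_0$. On a circle about $0$, the mean of $\psi\circ\sigma$ is at least $\psi(z_0)$, and the mean of $|\sigma|^2$ is strictly greater than $|z_0|^2$. This contradicts the choice of $z_0$. ∎

### B.3 Proof of Proposition 1

Suppose the statement fails. For each $n$, choose $(\mu_n,\pi_n,t_n,b_n)$ satisfying the hypothesis with $k=n$, and with
$$\operatorname{dist}(\mu_n,\mathcal M_n)>n.\tag{4}$$
Fix a nonprincipal ultrafilter on $\mathbb N$. All limits are taken along it, and statements about $n$ are meant for a set of $n$ in it. Let $Q_n$ be the $n$th form. Let $Q$ be the form given by the limits of $t_n$, $b_n$ and $\pi_n$, the last taken weakly. Then $Q_n(\omega)\to Q(\omega)$ for every $\omega\in H^*$.

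For $o\in X$, let $I_o\subset\mathcal O_o$ consist of the germs $f$ with the following property. On some complex neighborhood $O$ of $o$, $f$ is a uniform limit of holomorphic functions $f_n$ for which $\int_O|f_n|\,d\mu_n$ is bounded. This set is an ideal, and it contains $u^\top u-1$ and $v^\top v-1$.

**Step 1: $I_o$ contains a power of $\mathfrak m$.** Otherwise Fact 1 gives a nonconstant disc $\gamma$, which we shrink into $\Omega$. It satisfies $u^\top u\equiv v^\top v\equiv1$. Every $\omega\in W_\gamma$ annihilates the constants, and also every $f\in H$ whose germ lies in $I_o$.

Let $Z_n$ be the convex set of balanced $\nu$ with $|\nu|\le\mu_n$. We claim that $\operatorname{dist}(\omega,Z_n)\to0$ for every $\omega\in W_\gamma$. If not, separation gives $\epsilon>0$ and unit vectors $f_n\in H$ with
$$\omega(f_n)\ge\epsilon+\sup_{\nu\in Z_n}\nu(f_n)=\epsilon+\int|f_n-c_n|\,d\mu_n ,$$
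where $c_n$ is a $\mu_n$-median of $f_n$. The functions $f_n-c_n$ are bounded in $H$. They converge to some $f\in H$, weakly and hence uniformly on compact subsets of $\Omega$. The integrals above are at most $\|\omega\|$, so $f\in I_o$ and $\omega(f)=0$. But the inequality gives $\omega(f)\ge\epsilon$. This proves the claim.

Apply the claim to $R\omega$ for large $R>0$. The hypothesis yields $\nu_n'$ with $\|\nu'_n-R\omega\|\le C_0+1$ and $Q_n(\nu'_n)\ge-\|\nu_n'\|^2/n$. Divide by $R^2$, take the limit in $n$, and then let $R\to\infty$. Since the forms are uniformly bounded, we obtain $Q(\omega)\ge0$ for all $\omega\in W_\gamma$. This contradicts Corollary 1.

**Step 2: division.** By Step 1, for each $o$ there are an integer $m$ and a polydisc $O$ centered at $o$, with $\overline O\subset\Omega$, such that the following holds. For $a=1,\dots,2d$, there are holomorphic functions $f_{n,a}\to(x_a-o_a)^m$ uniformly on $O$, with $\int_O|f_{n,a}|\,d\mu_n$ bounded.

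Taylor expansion in one variable after another writes every bounded holomorphic $f$ on $O$ as $q+\sum_a(x_a-o_a)^mg_a$. Here $q$ is a polynomial of degree less than $m$ in each variable, and $f\mapsto(q,g_1,\dots,g_{2d})$ is linear and bounded in the sup norm. Right invertibility of an operator persists under small perturbations. Hence we can also write
$$f=q_n+\sum_af_{n,a}\,g_{n,a},\qquad\sup_O|g_{n,a}|\le C'\sup_O|f|,\tag{5}$$
with $q_n$ of the same form as $q$ and $C'$ independent of $n$.

**Step 3: few atoms.** Cover $X$ by finitely many such polydiscs, and partition $X$ into parts that each lie in one of them. Let $\mu_n'$ be the restriction of $\mu_n$ to one part. Carathéodory's theorem for cones gives a nonnegative measure $\mu_n''$ on that part, with a bounded number of atoms, that has the same integrals as $\mu_n'$ against all the polynomials $q$ and all $|f_{n,a}|$. By (5), for $f\in H$,
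$$|(\mu_n'-\mu_n'')(f)|\le2C'\sup_O|f|\,\sum_a\int|f_{n,a}|\,d\mu_n'\le C''\|f\|,$$
with $C''$ independent of $n$. Summing over the parts shows that $\operatorname{dist}(\mu_n,\mathcal M_{k'})$ is bounded for some fixed $k'$. This contradicts (4). ∎

### B.4 Proof of Lemma 2

Let $J$ consist of $k+1$ points of $X$, and put $\pi=\mu/N$. Corollary 2(b) gives a balanced $\nu$ on $J$ with $\|\nu\|=1$ and $Q_\pi(\nu)<-1/k$.

**Step 1: some $g\in\mathcal F$ detects $\nu$.** Define a seminorm on $H^*$ by
$$\|\omega\|_0=\inf_\xi\big(\|\omega-D\xi\|+a(\xi)^{1/2}\big).$$
If $\|\nu\|_0<\epsilon_0\le1$, then Lemma 1(b) and the boundedness of $Q_\pi$ give $Q_\pi(\nu)\ge-2\epsilon_0^2-C\epsilon_0$. Hence $\|\nu\|_0\ge\epsilon_0$ for a constant $\epsilon_0>0$.

By Hahn–Banach there is $g\in H$ with $\nu(g)=\|\nu\|_0$ and $|\omega(g)|\le\|\omega\|_0$ for all $\omega$. In particular $\|g\|\le1$ and $(D\xi)(g)^2\le a(\xi)$. Take $\xi$ with a single nonzero entry $\xi_i$, of unit length. Since $\xi_i^\top|A_i|\xi_i\le|A_i\xi_i|$, we obtain $g\in\mathcal F$.

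**Step 2: finitely many functions suffice.** Let $h\in H$, and interpolate it on the product grid formed by the coordinates of $J$. The coefficients of the tensor Newton interpolant are divided differences. They are bounded by $C\|h\|_{C^{2dk}}$, where the norm is taken on $[-1,1]^{2d}$. The Newton basis polynomials are bounded in $H$, and the interpolant agrees with $h$ on $J$. Therefore
$$|\nu(h)|\le C\|h\|_{C^{2dk}},$$
uniformly in $J$.

The unit ball of $H$ is totally bounded in $C^{2dk}$. So $\mathcal F$ contains an $\epsilon_0/(2C)$-net $f_1,\dots,f_L$ for this norm, where $L$ is a constant. The net does not depend on $J$. By Step 1, $\nu(f_l)\ge\epsilon_0/2$ for some $l$.

**Step 3: conclusion.** For $p\in J$, put $r_p=\operatorname{dist}(p,J\setminus\{p\})$. The polynomial
$$\prod_{q\in J\setminus\{p\}}\frac{(x-q)^\top(p-q)}{|p-q|^2}$$
equals $1$ at $p$, vanishes on the rest of $J$, and has $H$-norm at most $Cr_p^{-k}$. Hence $|\nu(\{p\})|\le Cr_p^{-k}$. Since $\nu$ is balanced,
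$$\frac{\epsilon_0}2\le\sum_{p\in J}\nu(\{p\})\,(f_l(p)-y_l)\le C\sum_{p\in J}r_p^{-k}\,|f(p)-y| .$$
One of the $k+1$ terms is therefore bounded below by a positive constant. ∎

### B.5 Proof of Lemma 4

Assume $r_0\le1/2$. The constants below do not depend on $r_0$, which we choose at the end.

**Step 1: a geometric sequence of points.** We show that for every $M$, a large enough finite set $S_1\subset\mathbb R^{2d}$ contains points $o,q_1,\dots,q_M$ with
$$r_j:=|q_j-o|>0,\qquad r_{j+1}\le r_j/2 .$$
The required size depends only on $M$ and $d$.

Split $S_j$ into boundedly many sets of diameter at most $\frac14\operatorname{diam}S_j$, and let $S_{j+1}$ be the one with the most points. If $S_1$ is large enough, then $S_M$ has at least two points. Take $o\in S_M$, and take $q_j\in S_j$ with $r_j\ge\frac12\operatorname{diam}S_j$. These points have the stated property.

We apply this to the points of $\operatorname{supp}\mu$ in the given ball, so that $r_j\le2r_0/\Gamma$. It suffices to bound $M$.

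**Step 2: a definable family.** Take $f$ from Lemma 2 and put $R=G(\mu-\mu_0)$. Let $\tilde R$ and $\tilde f_l$ be the Taylor polynomials of $R$ and $f_l$ at $o$, of degree $2k+4$. Set
$$\tilde P=G\mu_0+w+\tilde R .$$
At $q_j$, the errors $P-\tilde P$ and $f_l-\tilde f_l$ and their first two derivatives are at most $C\Gamma r_j^{2k+3}\le Cr_j^{2k+2}$. So for a constant $C_1$, every $q_j$ belongs to
$$\Sigma=\{x\in X:\ x\text{ is }C_1|x-o|^{2k+2}\text{-flat}\}.$$

The triple $(\Sigma,\tilde P,o)$ is determined by a bounded number of real parameters. These are $t$, $b$, $o$, the ratio $(N-1)/(B-1)$, the atoms and masses of $\mu_0$, and the Taylor coefficients. The unbounded parameters enter $\tilde P$ linearly, and $l_{\rm p},l_{\rm n}$ are analytic on the compact box $[-1,1]\times\Theta$. So these triples lie in one family definable in $\mathbb R_{\rm an}$. Let $n_0$ be the bound given by Fact 3(a).

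**Step 3: conclusion.** Suppose $M>kn_0$. Then one piece of $\Sigma$ contains a set $J$ of $k+1$ of the points $q_j$. Let $q_*$ be the point of $J$ nearest to $o$, and put $y=\tilde f(q_*)$.

The path from $q_j\in J$ to $q_*$ stays within distance $r_j$ of $o$, so all its points are $C_1r_j^{2k+2}$-flat. Lemma 3 and the Taylor bound give
$$|f(q_j)-y|\le Cr_j^{k+1}\qquad\text{for all }q_j\in J .$$
On the other hand, $\operatorname{dist}(q_j,J\setminus\{q_j\})\ge r_j/2$. By Lemma 2, some $j$ satisfies $\varepsilon2^{-k}\le Cr_j\le2Cr_0$. This is false for a small enough constant $r_0$. Hence $M\le kn_0$. ∎
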